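# Pacing to Any Plan: Online Control of Ad Campaigns from a Single Trace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Budget management systems compute a plan from historical data and follow it with a pacing controller. Known guarantees for this design are tied to particular convex problems and to the particular plan that the planner produces.

We show that neither restriction is needed, even if the distributions change arbitrarily from round to round. There are four main results. 1) We give a controller that, with high probability, follows *every* trajectory of $d$ campaign quantities that was feasible in hindsight on one historical trace, to within $O(\sqrt{dT}\log T)$ throughout $T$ new rounds. 2) One trace therefore gives the same regret for every Lipschitz objective of the trajectory, convex or not, even when past decisions affect future values and prices. The bound extends to dependent inputs and distribution shift. 3) The rate is optimal up to the logarithm, even for algorithms that know the distributions. 4) Gradient pacing lacks this property: it can miss such a plan by $\Omega(T^{2/3})$ when $d=2$.

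## 1 Introduction

Traffic, conversion rates and competition all vary during an ad campaign. Platforms handle this in two stages. A planner uses past data to decide how the campaign should progress, and a pacing controller adjusts bids to stay on that course. Kumar, Morgenstern and Schrijvers [1] gave learning guarantees for this design with one budget and episodic or slowly moving distributions. Later work showed that one sample per round is enough, first for one budget [2] and then for packing and covering problems [3, 4].

These analyses rely on convexity and assume that present decisions leave future opportunities unchanged. Campaigns often violate both assumptions. Advertising builds awareness, which decays and which changes the value of later impressions [5]. If the response to awareness is S-shaped, bursts can beat steady delivery. Plans are also edited by hand and revised in flight. This suggests a question about the design itself: *which plans fitted to historical data can a pacing controller deliver?*

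We show that one controller delivers all of them. A campaign has a state $s_t\in\mathbb R^d$ that records quantities such as spend, value and awareness. Each round offers a random menu of increments, which may depend on the state. The planner sees one past sequence of menus and picks any trajectory that would have been feasible on it. Such a plan may exploit every accident of the data. Our controller sees only the plan, and still reproduces it on the new sequence.

### 1.1 Main Contributions

Below, $\widetilde O$ hides powers of $\log T$, and the sensitivity $L$ of the menus to the state is a constant.

- **Following Any Plan.** With high probability, MultiScalePacing follows every plan feasible on the trace to within $O(W+\sqrt{\tau dT}\log T)$. Here $W$ measures distribution shift, and $\tau$ measures dependence, with $\tau=1$ for independent rounds. The controller has no step size and knows neither parameter. The formal statement is Theorem 16.
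- **Regret for Any Objective.** Planning optimally on the trace gives the same bound on regret against the hindsight optimum, simultaneously for all Lipschitz objectives. With $n\le T$ samples in total, the regret is $\widetilde O(T\sqrt{d/n})$, however fast the distributions move (Corollary 18).
- **Many Quantities.** If menus have $K$ options and do not depend on the state, $\log K$ replaces $d$, up to logarithms in $T$. This gives shift-robust guarantees for many budgets (Corollary 17).
- **Lower Bounds.** The dependence on $T,d,K,\tau,n$ and $W$ is optimal up to powers of $\log T$ (Theorem 19). Gradient pacing is polynomially worse (Lemma 6).

The result is a reduction from online control to a deterministic offline problem. Any solver may be used for that problem, and we make no claim about its complexity when it is non-convex.

### 1.2 Related Work

**Learning Spend Plans.** Without historical data, sublinear regret is impossible [1, 6]. Jiang, Li and Zhang [7] obtain $O(\sqrt T+W)$ regret for several budgets when entire prior distributions are given. Balseiro et al. [2] obtain $\widetilde O(\sqrt T+W)$ for one budget from one trace, by a leave-one-out analysis of the plan induced by the empirical dual. Ghuge, Singla and Wang [3] handle many budgets. Stradi et al. [8] take a spending plan as given and compete with strategies that also follow it.

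**Single-Sample Allocation.** The most general result we know is by Faw, Singla and Wang [4]. They simulate a random-order algorithm on the trace, and obtain nearly optimal multiplicative guarantees for packing, load balancing and mixed packing-covering. Their constraints are fixed before the trace is drawn, whereas our plan depends on the trace arbitrarily. Under additional structure, polylogarithmic regret is known for resource allocation [9, 10] and generalized-mean welfare [11]. All of these works treat convex problems with independent requests that do not depend on the state. Our additive bounds do not subsume their small-budget or polylogarithmic guarantees.

**Controllers.** Steering against the cumulative error is Blackwell's approachability rule [12]. Using it to follow a simulated trajectory is the "control with a guide" of Krasovskii and Subbotin [13]. Balseiro et al. [14] analyze pacing controllers that filter the error history. Adding up learners on dyadic intervals is familiar from adaptive and dynamic regret [15, 16]. We use that construction for a different purpose: it keeps the controller's own multipliers in a class small enough for uniform convergence.

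## 2 Setting and Preliminaries

There are $T\ge2$ rounds $t=0,\dots,T-1$. We put $\ell=\lceil\log_2T\rceil$ and write $C,c$ for positive absolute constants. The Euclidean norm is $|\cdot|$.

States are measured in a *$\beta$-smooth* norm $\|\cdot\|$ on $\mathbb R^d$ with dual $\|\cdot\|_*$. This means that $J=\nabla\frac12\|\cdot\|^2$ exists and satisfies $\|J(x)-J(y)\|_*\le\beta\|x-y\|$. It follows that $\beta\ge1$,

$$\|J(x)\|_*=\|x\|,\qquad \|x+y\|^2\le\|x\|^2+2\langle J(x),y\rangle+\beta\|y\|^2. \tag{1}$$

The Euclidean norm has $J(x)=x$ and $\beta=1$. The $p$-norm with $p\ge2$ has $\beta=p-1$. For a path $z=(z_0,\dots,z_T)$, let $\|z\|_{\max}=\max_t\|z_t\|$.

**Definition 1 (Request).** A request maps each state $s$ to a nonempty compact subset of the unit ball, called its *menu*. The map is $(L/T)$-Lipschitz in Hausdorff distance.

States are of order $T$, so a constant $L$ lets past decisions change later menus by a constant amount.

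The *campaign* is a random sequence of requests $A=(A_0,\dots,A_{T-1})$, whose law is not affected by decisions. Starting from $s_0=0$, the decision maker picks $a_t\in A_t(s_t)$ without seeing later requests, and moves to $s_{t+1}=s_t+a_t$. The *trace* $\tilde A$ is another random sequence of $T$ requests. It is known in full beforehand, including how its menus depend on the state.

**Definition 2 (Plans and Benchmark).** A plan for $A$ is a path with $z_0=0$ and $z_{t+1}-z_t\in\operatorname{conv}A_t(z_t)$ for all $t$. The set of plans is $\mathcal Z(A)$. An *objective* is any function $F$ on paths that is 1-Lipschitz in $\|\cdot\|_{\max}$. The *regret* of a trajectory $s$ is $\max_{y\in\mathcal Z(A)}F(y)-F(s)$.

As in [1], the benchmark is fractional and has hindsight.

**Example 3 (Second-Price Auctions).** Let the first coordinate of the state record spend. The price $p\in[0,1]$ is hidden. A win adds a known vector $w$ to the other coordinates, and a known drift $w_0$ is added in either case. All three may depend on those other coordinates. For instance, awareness $y\in[0,T]$ may rise by one per win, decay by $y/T$ per round, and multiply the value of an impression by an S-shaped function of $y/T$.

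We allow the bidder to record a spend of 1 in place of what she paid. Up to a constant rescaling, the menu is

$$\{(q,\ w_0+xw):x\in\{0,1\},\ q\in\{xp,1\}\}.$$

Our controller only needs to maximize a linear function $\langle(-\mu,\nu),\cdot\rangle$ over the menu, and it can do so without seeing $p$. If $\mu>0$, it bids $\langle\nu,w\rangle/\mu$ and records its payment. If $\mu\le0$, it records 1, and it bids 1 when $\langle\nu,w\rangle>0$ and abstains otherwise. When the objective is nonincreasing in spend and constraints only bound spend from above, the true outcome is at least as good as the recorded one.

Let $h_t(s,\lambda)=\max_{a\in A_t(s)}\langle\lambda,a\rangle$, and define $\tilde h_t$ likewise from the trace. These functions are positively homogeneous in $\lambda$, and

$$|h_t(s,\lambda)-h_t(s',\lambda')|\le\|\lambda-\lambda'\|_*+\tfrac LT\|\lambda\|_*\|s-s'\|. \tag{2}$$

Fix a power of two $\tau\le T$. Cut the rounds into consecutive *episodes* of length $\tau$, the last possibly shorter. Nothing is assumed to be stationary within an episode.

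**Definition 4 (Admissible Inputs).** The pair $(A,\tilde A)$ is admissible in either of two settings.

- *Euclidean setting.* The norm is Euclidean. For all measurable functions $f_t$ with $|f_t|\le c_t$ and all $y>0$,
$$\Pr\Big[\Big|\sum_t\big(f_t(A_t)-\mathbf Ef_t(A_t)\big)\Big|\ge y\Big]\le2\exp\Big(-\frac{y^2}{2\tau\sum_tc_t^2}\Big), \tag{3}$$
and the same holds for $\tilde A$. We put $\chi=\ell\sqrt d$.
- *Finite-menu setting.* Menus have at most $K$ elements and $L=0$. In each of $A$ and $\tilde A$, the episodes are independent. We put $\chi=\beta^{3/2}\ell^2\sqrt{\log(KT)}$.

By Hoeffding's inequality, independent episodes imply (3). In particular, independent rounds with arbitrary laws have $\tau=1$. Inequality (3) also holds for requests driven by a time-inhomogeneous Markov chain, with $\tau$ of the order of its mixing time [17]. The trace need not be independent of the campaign.

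**Definition 5 (Shift).** The shift between trace and campaign is

$$W=\sum_{\text{episodes }I}\ \sup_{s,\ \|\lambda\|_*\le1}\Big|\sum_{t\in I}\big(\mathbf E\tilde h_t(s,\lambda)-\mathbf Eh_t(s,\lambda)\big)\Big|.$$

Thus $W=0$ if the two sequences have the same average law in each episode. In general, $W$ is at most the sum over rounds of the Wasserstein distances between $A_t$ and $\tilde A_t$, where requests are compared by the largest Hausdorff distance between their menus.

### 2.1 Outline of the Solution

Given a plan $z\in\mathcal Z(\tilde A)$, let $D_t=z_t-s_t$ be the pacing error. A controller sets a multiplier $\lambda_t$ and picks the option that maximizes $\langle\lambda_t,a\rangle$.

**Why a New Controller Is Needed.** *Gradient pacing* adds a fixed step size times the latest error increment to the multiplier. The step size does not affect the maximizer, so we may take $\lambda_t=D_t$. A plan fitted to the trace can turn this multiplier toward the trace's upcoming noise.

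**Lemma 6.** *For $T=8n^3$ there is an instance with $d=2$, $K=3$, $L=0$ and independent rounds, in which $\tilde A$ is an independent copy of $A$, with the following property. For a plan $z\in\mathcal Z(\tilde A)$ that depends only on $\tilde A$, gradient pacing has $\max_t|D_t|>T^{2/3}/80$ with probability at least $1-800/n$.*

*Proof.* Assume $n>800$. Let $\phi=\pi/(2n)$. For $0\le i\le n$, let $r_i=(\cos i\phi,\sin i\phi)$, $q_i=(\sin i\phi,-\cos i\phi)$ and $M_i=\{0,q_i,-q_i\}$. There are $n$ phases, each consisting of:

1. $n^2$ rounds with menu $M_0$;
2. $3n$ rounds with each of $M_1,\dots,M_n$ in turn;
3. $n^2$ noise rounds with menu $\{\sigma_tr_n\}$, for independent fair signs $\sigma_t$;
4. $3n$ rounds with each of $M_{n-1},\dots,M_0$ in turn.

Let $N_k$ and $\tilde N_k$ be the sums of the signs in phase $k$ of the campaign and of the trace. Call the phase *active* if $\tilde N_k>0$. From $M_i$, the plan picks $0$ in active phases and $q_i$ in the others. Suppose that $|D_t|\le n^2/20=T^{2/3}/80$ for all $t$.

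In an inactive phase, $D$ changes only by nonnegative multiples of the $q_i$ and by multiples of $r_n$. So $\langle D,r_0\rangle$ does not decrease.

In an active phase, a round with menu $M_i$ preserves $\langle D,r_i\rangle$. It moves $\langle D,q_i\rangle$ one unit toward zero until that quantity lies in $[-1,1]$, where it then stays. The first run is long enough to get there. Whenever $|\langle D,q_i\rangle|\le1$, we have

$$|\langle D,q_{i\pm1}\rangle|\le|D|\phi+1\le3n,\qquad\langle D,r_{i\pm1}\rangle\ge\langle D,r_i\rangle-|D|\phi^2/2-\phi .$$

The noise rounds preserve $\langle D,q_n\rangle$ and add $\tilde N_k-N_k$ to $\langle D,r_n\rangle$. Hence every run of $M_i$ ends with $|\langle D,q_i\rangle|\le1$. The $2n$ changes of index lose at most $\pi^2n/80+\pi\le n/8+4$ in total. Summing over phases,

$$\langle D_T,r_0\rangle\ge\sum_kX_k-n^2/8-4n,\qquad X_k=(\tilde N_k-N_k)\mathbf 1\{\tilde N_k>0\}.$$

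The $X_k$ are independent, with $\mathbf EX_k=\frac12\mathbf E|\tilde N_k|\ge n/4$ and $\mathbf EX_k^2\le2n^2$. By Chebyshev's inequality, $\sum_kX_k\ge n^2/5$ with probability at least $1-800/n$. On that event $\langle D_T,r_0\rangle>n^2/20$, a contradiction. ∎

**Outline of the Solution using Multiple Time Scales.** The pacing error is driven by $\sum_t(\tilde h_t-h_t)(z_t,\lambda_t)$. This is not a martingale, because the plan carries information about future rounds of the trace into $\lambda_t$. We proceed in two steps.

1. **Uniform convergence.** Section 3 bounds the sum over all multiplier sequences whose increments on dyadic intervals have a small sum of squares.
2. **Self-bounding control.** Section 4 gives a controller whose potential counts the squared error on every dyadic interval. The same potential bounds the dyadic increments of its multipliers. The potential is therefore bounded in terms of its own square root.

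### 2.2 Preliminaries

We use two standard chaining bounds. For $V\subset\mathbb R^N$, let $w(V)=\mathbf E\sup_{x\in V}\langle G,x\rangle$ with $G$ standard Gaussian.

**Lemma 7 (Talagrand's comparison inequality; see [18, §8.5–8.6]).** *Let $V\subset\mathbb R^N$ be compact with $0\in V$. Let $(X_x)_{x\in V}$ be a continuous process with $X_0=0$ and $\Pr[|X_x-X_{x'}|\ge y]\le2\exp(-y^2/(2\sigma^2|x-x'|^2))$ for all $x,x'$ and $y>0$. With probability at least $1-\delta$,*

$$\sup_{x\in V}|X_x|\le C\sigma\Big(w(V)+\max_{x\in V}|x|\sqrt{\log(2/\delta)}\Big).$$

**Lemma 8 (Dudley's bound, truncated; see [19]).** *Suppose $V\subset[-1,1]^n$ can be covered by $N(\gamma)$ sup-norm balls of radius $\gamma$, for each $\gamma>0$. For a vector $\sigma$ of independent fair signs,*

$$\mathbf E\sup_{v\in V}|\langle\sigma,v\rangle|\le C\sqrt n\Big(1+\int_{n^{-1/2}}^1\sqrt{\log(2N(\gamma))}\,d\gamma\Big).$$

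## 3 Approximating the Campaign by One Trace

Let $[t]_j=2^j\lfloor t/2^j\rfloor$. For $t\ge1$, let $2^{j(t)}$ be the largest power of two dividing $t$, and let $t^-=t-2^{j(t)}$.

**Definition 9 (Discrepancy).** Let $\Lambda$ be the set of sequences $(\lambda_0,\dots,\lambda_{T-1})$ with

$$\lambda_0=0,\qquad\max_t\|\lambda_t\|_*\le1,\qquad\sum_{t=1}^{T-1}\|\lambda_t-\lambda_{t^-}\|_*^2\le2\beta^2\ell .$$

Let $\mathcal Z_0$ be the set of all paths from $0$ with steps of norm at most 1. The discrepancy between trace and campaign is

$$\Gamma=\sup_{t\le T,\ z\in\mathcal Z_0,\ \lambda\in\Lambda}\Big|\sum_{u<t}(\tilde h_u-h_u)(z_u,\lambda_u)\Big|.$$

This section proves the following bound.

**Theorem 10.** *For admissible inputs and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\Gamma\le W+C(1+L)\sqrt{\tau T}\,\big(\chi+\sqrt{\log(1/\delta)}\big).$$

Let $P(u)$ be the set of nonzero terms of $u,u^-,u^{--},\dots$. It has one element for each 1 in the binary expansion of $u$, so $|P(u)|\le\ell$ for $u<T$. Also, $v\in P(u)$ exactly when $v\le u<v+2^{j(v)}$. For $\lambda\in\Lambda$, put $\theta_v=\lambda_v-\lambda_{v^-}$. Then

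$$\lambda_u=\sum_{v\in P(u)}\theta_v,\qquad\sum_v\|\theta_v\|_*^2\le2\beta^2\ell. \tag{4}$$

We split $\Gamma$ into a bias and two fluctuations. Let $\bar\Gamma$ be defined like $\Gamma$, with $\mathbf E\tilde h_u-\mathbf Eh_u$ in place of $\tilde h_u-h_u$. Define $\Phi$ and $\tilde\Phi$ in the same way from $h_u-\mathbf Eh_u$ and $\tilde h_u-\mathbf E\tilde h_u$. Then $\Gamma\le\bar\Gamma+\Phi+\tilde\Phi$.

**Lemma 11.** $\bar\Gamma\le W+2\beta\sqrt{2\ell\tau T}+2(1+L)\tau$.

*Proof.* Write $\tau=2^b$, so that the episode of round $u$ starts at $[u]_b$. The difference $\lambda_u-\lambda_{[u]_b}$ is the sum of the $\theta_v$ with $v\in P(u)$ and $j(v)<b$. At most $T/2^j$ indices $v$ have $j(v)=j$. By Cauchy–Schwarz,

$$\sum_u\|\lambda_u-\lambda_{[u]_b}\|_*\le\sum_{v:\,j(v)<b}2^{j(v)}\|\theta_v\|_*\le\beta\sqrt{2\ell}\Big(\sum_{j<b}2^jT\Big)^{1/2}\le\beta\sqrt{2\ell\tau T}.$$

Also $\|z_u-z_{[u]_b}\|\le\tau$. By (2), replacing each $(z_u,\lambda_u)$ by its value at the start of the episode changes the sum defining $\bar\Gamma$ by at most $2\beta\sqrt{2\ell\tau T}+2L\tau$. After the replacement, the episodes completed by time $t$ contribute at most $W$. The remaining rounds contribute at most $2\tau$. ∎

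### 3.1 General menus

**Lemma 12.** *In the Euclidean setting, $\Phi\le C(1+L)\sqrt{\tau T}\,(\chi+\sqrt{\log(1/\delta)})$ with probability at least $1-\delta$.*

*Proof.* Fix $t$. Let $V\subset\mathbb R^{2dT}$ consist of the vectors $x=(\lambda_u,Lz_u/T)_{u<T}$ with $\lambda\in\Lambda$ and $z\in\mathcal Z_0$. Put $X_x=\sum_{u<t}(h_u-\mathbf Eh_u)(z_u,\lambda_u)$. By (2), this is a well-defined continuous function of $x$, and

$$|h_u(z_u,\lambda_u)-h_u(z'_u,\lambda'_u)|\le\sqrt2\,|x_u-x'_u|.$$

By (3), Lemma 7 applies with $\sigma^2=2\tau$. Every $x\in V$ has $|x|\le(1+L)\sqrt T$.

To bound $w(V)$, let the $G_u$ be independent standard Gaussian vectors in $\mathbb R^d$, and put $H_v=\sum_{u:\,v\in P(u)}G_u$. Then $\sum_v\mathbf E|H_v|^2=d\sum_u|P(u)|\le dT\ell$. By (4) with $\beta=1$,

$$\mathbf E\sup_{\lambda\in\Lambda}\sum_u\langle G_u,\lambda_u\rangle=\mathbf E\sup_{\lambda\in\Lambda}\sum_v\langle H_v,\theta_v\rangle\le\sqrt{2\ell}\cdot\sqrt{dT\ell}.$$

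Writing $z_u$ as the sum of its steps gives

$$\mathbf E\sup_{z\in\mathcal Z_0}\frac LT\sum_u\langle G_u,z_u\rangle\le\frac LT\sum_{v<T}\mathbf E\Big|\sum_{v<u<T}G_u\Big|\le L\sqrt{dT}.$$

So $w(V)\le(\sqrt2\,\ell+L)\sqrt{dT}$. Apply Lemma 7 with failure probability $\delta/T$ and take a union bound over $t$. ∎

### 3.2 Dimension-free bounds for finite menus

The covering argument in the next proof follows Zhang [20].

**Lemma 13.** *In the finite-menu setting, $\Phi\le C\sqrt{\tau T}\,(\chi+\sqrt{\log(1/\delta)})$ with probability at least $1-\delta$.*

*Proof.* Here $h_u$ does not depend on the state. We first fix the menus and cover the vectors $(h_u(\lambda_u)\mathbf 1\{u<t\})_{u<T}$, for $\lambda\in\Lambda$ and $t\le T$.

On $(\mathbb R^d)^{T-1}$, let $\psi(y)=\frac12\sum_v\|y_v\|^2$. By (1), $\psi(y+x)\le\psi(y)+\langle\nabla\psi(y),x\rangle+\beta\psi(x)$. For an option $a$ of round $u$, let $x^{u,a}$ equal $a/\sqrt\ell$ in the positions $P(u)$ and $0$ elsewhere, so that $\psi(x^{u,a})\le\frac12$. For $\lambda\in\Lambda$, put $\vartheta=\theta/(\beta\sqrt{2\ell})$. By (4),

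$$\sum_v\|\vartheta_v\|_*^2\le1,\qquad\langle\lambda_u,a\rangle=\sqrt2\,\beta\ell\,\langle\vartheta,x^{u,a}\rangle .$$

Fix $\epsilon>0$ and start from $y=0$. While some $x\in\{\pm x^{u,a}\}$ has $\langle\vartheta-\nabla\psi(y),x\rangle>\epsilon$, add $(\epsilon/\beta)x$ to $y$. Each step lowers $\psi(y)-\langle\vartheta,y\rangle$ by at least $\epsilon^2/(2\beta)$. This quantity starts at $0$ and is never below $-\frac12$, so there are at most $\beta/\epsilon^2$ steps.

The final $y$ thus takes at most $(2KT+1)^{\beta/\epsilon^2}$ values. It determines every $\langle\lambda_u,a\rangle$, and hence every $h_u(\lambda_u)$, to within $\gamma=\sqrt2\,\beta\ell\epsilon$. Counting also the choices of $t$, we obtain a sup-norm cover with

$$\log N(\gamma)\le\log(T+1)+2\beta^3\ell^2\gamma^{-2}\log(2KT+1).$$

Let $n\le2T/\tau$ be the number of episodes. Sum the coordinates within each episode and divide by $\tau$. This maps our vectors into $[-1,1]^n$ without increasing sup-norm distances. Symmetrization over the independent episodes, followed by Lemma 8, gives $\mathbf E\Phi\le C\tau\sqrt n\,\chi$.

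Changing the menus of one episode changes $\Phi$ by at most $2\tau$. By McDiarmid's inequality, $\Phi\le\mathbf E\Phi+\tau\sqrt{2n\log(1/\delta)}$ with probability at least $1-\delta$. Finally, $\tau\sqrt n\le\sqrt{2\tau T}$. ∎

Theorem 10 follows from Lemma 11 together with Lemma 12 or 13, applied to $\Phi$ and to $\tilde\Phi$ with failure probability $\delta/2$ each.

## 4 Pacing using Arbitrary Plans

At each dyadic time scale, the controller tracks the error accumulated since the current window began. In the Euclidean case, its multiplier is the total error plus the average of these window errors.

> **Algorithm 1: MultiScalePacing**
>
> **Input:** horizon $T$ and plan $z$. Set $s_0=0$. For $t=0,\dots,T-1$:
>
> 1. Set $D_t=z_t-s_t$.
> 2. Set $\displaystyle\lambda_t=J(D_t)+\frac1\ell\sum_{j=0}^{\ell-1}J\big(D_t-D_{[t]_j}\big)$.
> 3. Pick any $a_t\in\arg\max_{a\in A_t(s_t)}\langle\lambda_t,a\rangle$, and set $s_{t+1}=s_t+a_t$.

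For $p$-norms, computing the multiplier takes $O(d\log T)$ operations and memory per round. The analysis is deterministic.

**Lemma 14.** *For any two request sequences $A,\tilde A$ with discrepancy $\Gamma$, and any $z\in\mathcal Z(\tilde A)$, Algorithm 1 satisfies*

$$\|s-z\|_{\max}\le e^{3L}\big(3\Gamma+4\sqrt{\beta T}\big).$$

The proof uses the following potential, where $\wedge$ denotes the minimum:

$$\mathcal E_t=\|D_t\|^2+\frac1\ell\sum_{j=0}^{\ell-1}\sum_{k\ge0}\big\|D_{t\wedge(k+1)2^j}-D_{t\wedge k2^j}\big\|^2 .$$

A finished window no longer affects the multiplier, but its squared error stays in the potential. This gives part (c) of the next lemma.

**Lemma 15.** *For $0\le t<T$:*

*(a) $\mathcal E_{t+1}\le\mathcal E_t+2\langle\lambda_t,D_{t+1}-D_t\rangle+8\beta$;*

*(b) $\|\lambda_t\|_*^2\le2\mathcal E_t$;*

*(c) $\sum_{u=1}^t\|\lambda_u-\lambda_{u^-}\|_*^2\le4\beta^2\ell\,\mathcal E_t$.*

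*Proof.* (a) Let $g=D_{t+1}-D_t$, so $\|g\|\le2$. At scale $j$, only the term with $k2^j=[t]_j$ changes. It goes from $\|D_t-D_{[t]_j}\|^2$ to $\|D_t-D_{[t]_j}+g\|^2$. Apply (1) to these $\ell$ terms and to $\|D_t+g\|^2$. The linear parts add up to $2\langle\lambda_t,g\rangle$, and the quadratic parts add up to $2\beta\|g\|^2\le8\beta$.

(b) By (1) and Cauchy–Schwarz,

$$\|\lambda_t\|_*^2\le2\|D_t\|^2+\frac2\ell\sum_j\|D_t-D_{[t]_j}\|^2\le2\mathcal E_t .$$

(c) Compare $\lambda_u$ and $\lambda_{u^-}$ term by term. If $j\le j(u)$, both $u$ and $u^-$ are multiples of $2^j$, so both terms at scale $j$ vanish. If $j>j(u)$, then $[u]_j=[u^-]_j$, so the two arguments of $J$ differ by $D_u-D_{u^-}$. The same is true of the leading terms. Hence

$$\|\lambda_u-\lambda_{u^-}\|_*\le2\beta\|D_u-D_{u^-}\|.$$

For $1\le u\le t$, the intervals $[u^-,u]$ are distinct dyadic windows of scale $j(u)\le\ell-1$, and all have finished by time $t$. So $\sum_{u=1}^t\|D_u-D_{u^-}\|^2\le\ell\,\mathcal E_t$. ∎

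*Proof of Lemma 14.* The plan's step lies in $\operatorname{conv}\tilde A_u(z_u)$, and the controller picks a maximizer over $A_u(s_u)$. Using (2), Lemma 15(b) and $\|D_u\|^2\le\mathcal E_u$,

$$\langle\lambda_u,D_{u+1}-D_u\rangle\le\tilde h_u(z_u,\lambda_u)-h_u(s_u,\lambda_u)\le(\tilde h_u-h_u)(z_u,\lambda_u)+\frac{\sqrt2L}T\mathcal E_u. \tag{5}$$

Let $M_t=\max_{u\le t}\mathcal E_u$. We claim that for $1\le t\le T$,

$$\sum_{u<t}(\tilde h_u-h_u)(z_u,\lambda_u)\le\Gamma\sqrt{2M_t}. \tag{6}$$

If $M_t=0$, these multipliers all vanish and the claim is trivial. Otherwise, put $\lambda'_u=\lambda_u/\sqrt{2M_t}$ for $u<t$, and extend by $\lambda'_u=\lambda'_{u^-}$ for $u\ge t$. Parts (b) and (c) of Lemma 15 show that $\lambda'\in\Lambda$. Since $z\in\mathcal Z_0$, homogeneity gives (6).

Now sum Lemma 15(a), starting from $\mathcal E_0=0$, and use (5) and (6):

$$\mathcal E_t\le8\beta T+2\Gamma\sqrt{2M_t}+\frac{2\sqrt2L}T\sum_{u<t}M_u .$$

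The right side is nondecreasing in $t$, so it also bounds $M_t$. Since $2\Gamma\sqrt{2M_t}\le M_t/2+4\Gamma^2$,

$$M_t\le16\beta T+8\Gamma^2+\frac{4\sqrt2L}T\sum_{u<t}M_u .$$

By induction, $M_t\le(16\beta T+8\Gamma^2)(1+4\sqrt2L/T)^t$. The lemma follows because $\|s-z\|_{\max}^2\le M_T$. ∎

**Putting Everything Together.** The end-to-end algorithm optimizes on the trace and passes the result to Algorithm 1. Hard constraints are handled by leaving a margin. For a set $\mathcal C$ of paths, let $\mathcal C_r$ consist of the paths whose closed $r$-ball in $\|\cdot\|_{\max}$ lies in $\mathcal C$.

**Theorem 16 (Main Theorem).** *Let $(A,\tilde A)$ be admissible, let $\delta\in(0,1)$, and let*

$$R\ge Ce^{4L}\Big(W+\sqrt{\tau T}\,\big(\chi+\sqrt{\log(1/\delta)}\big)\Big).$$

*With probability at least $1-\delta$, all of the following hold.*

1. *For every plan $z\in\mathcal Z(\tilde A)$, Algorithm 1 run on $A$ satisfies $\|s-z\|_{\max}\le R$. The same holds with $A$ and $\tilde A$ exchanged.*
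2. *For every objective $F$, if $z$ maximizes $F$ over $\mathcal Z(\tilde A)$ up to an additive $\eta$, then the regret of $s$ is at most $2R+\eta$.*
3. *For every objective $F$ and every set $\mathcal C$ of paths, if $z$ maximizes $F$ over $\mathcal Z(\tilde A)\cap\mathcal C_R$ up to an additive $\eta$, then $s\in\mathcal C$ and $F(s)\ge F(y)-2R-\eta$ for all $y\in\mathcal Z(A)\cap\mathcal C_{2R}$.*

*Proof.* Work on the event of Theorem 10. Part 1 follows from Lemma 14, since $(1+L)e^{3L}\le e^{4L}$ and $\Gamma$ is symmetric in $A$ and $\tilde A$.

For part 3, part 1 gives $s\in\mathcal C$ and $F(s)\ge F(z)-R$. Given $y\in\mathcal Z(A)\cap\mathcal C_{2R}$, run Algorithm 1 on the trace with plan $y$. This produces $y'\in\mathcal Z(\tilde A)$ with $\|y'-y\|_{\max}\le R$, so $y'\in\mathcal C_R$. Hence $F(z)\ge F(y')-\eta\ge F(y)-R-\eta$.

Part 2 is the case in which $\mathcal C$ contains all paths. ∎

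Parts 1 and 2 need no knowledge of $R$. The event does not depend on the plan, and by round $t$ the controller has read only $z_0,\dots,z_t$. So the rest of the plan may be rewritten during the campaign, using live data. Part 1 still holds as long as the whole path remains feasible on the trace.

## 5 Many Budgets and Few Samples

Suppose each round offers at most $K$ options $(v,b)\in[0,1]\times[0,1]^m$, including $0$. Here $v$ is a value and $b$ is the use of $m$ resources with budgets $B_j\ge B$. Let $\mathrm{OPT}$ be the best fractional value in hindsight, and assume independent episodes.

Use the norm $\|x\|=\|x\|_p/e$ with $p=\max\{2,\log(m+1)\}$. It is $(p-1)$-smooth, and $\|x\|\le\|x\|_\infty\le e\|x\|$. The finite-menu case of Theorem 16 therefore bounds the error in every coordinate by

$$R'=O(W)+\sqrt{\tau T}\cdot\operatorname{polylog}(mKT/\delta).$$

**Corollary 17.** *In this setting, the following guarantees can be met from one trace, within all budgets, with probability at least $1-\delta$.*

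*(a) If $R'$ is known and $B\ge2R'$, the value is at least $(1-2R'/B)\,\mathrm{OPT}-2R'$.*

*(b) If every option has $v\le\kappa b_j$ whenever $b_j>0$, the value is at least $\mathrm{OPT}-2R'-2\kappa m(R'+1)$, without knowledge of $W$ or $\tau$.*

*Proof.* By part 1 of Theorem 16, some sequence of options on the trace has value at least $\mathrm{OPT}-R'$ and uses at most $B_j+R'$ of each resource $j$.

(a) Scaling this sequence by $1-2R'/B$ gives a plan that uses at most $B_j-R'$. Follow the best plan for these reduced budgets. This loses at most $R'$ more value and respects the true budgets.

(b) To *trim* a sequence, go through it in order and drop each option that would exceed a budget. Suppose the sequence overspends each budget by at most $R'$. If an option is dropped on account of resource $j$, the kept options use more than $B_j-1$ of that resource. So the options dropped on account of $j$ use at most $R'+1$ of it, and they are worth at most $\kappa(R'+1)$. Trimming thus loses at most $\kappa m(R'+1)$.

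It follows that the best plan for the true budgets has value at least $\mathrm{OPT}-R'-\kappa m(R'+1)$. Run Algorithm 1 on that plan as if nothing were dropped, and trim its output online. ∎

Part (b) extends the $\widetilde O(\sqrt T+W)$ guarantee of [2] from one resource to several, for finite menus.

We next return to general objectives and to the moving distributions of [1]. We sample from the average law of each episode, as is done there. Their bound contains a drift term that does not vanish with more samples, and ours has no such term.

**Corollary 18.** *Let the rounds be independent with arbitrary laws, let the norm be Euclidean, and let $2\le n\le T$. From $n$ sampled requests in total, one can achieve, for every objective and with probability at least $1-\delta$, regret at most*

$$Ce^{4L}\frac T{\sqrt n}\big(\chi+\sqrt{\log(1/\delta)}\big).$$

*Here $\chi=\ell\sqrt d$. If $L=0$ and menus have at most $K$ elements, one may take $\chi=\ell^2\sqrt{\log(KT)}$ instead.*

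*Proof.* Let $\tau$ be the least power of two with $\tau\ge T/n$. Then $\tau<2T/n$, and there are at most $n$ episodes. In each episode, sample the request of a uniformly random round and repeat it throughout the episode. The resulting trace has independent episodes and $W=0$. Apply Theorem 16. ∎

## 6 Lower Bounds

In this section the norm is Euclidean, $L=0$, menus have at most $K\ge2$ elements, and $k=\min\{d,\log K\}$. Taking $\delta=1/T$, our bounds on expected regret are $O(W)+\widetilde O(\sqrt{k\tau T})$ from one trace and $\widetilde O(T\sqrt{k/n})$ from $n$ samples. The menus below adapt a construction of Feldman [21], and part (c) parallels the lower bound of [7].

**Theorem 19.** *For parts (a) and (b), let $k$ exceed an absolute constant and let $n\ge k$. For parts (b) and (c), let $T$ be even.*

*(a) For $T=n\tau$, there is an instance with independent episodes on which every online algorithm has expected regret at least $c\sqrt{k\tau T}$, even if it knows the law of the campaign.*

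*(b) Every algorithm that uses $n$ sampled requests has expected regret at least $cT\sqrt{k/n}$ on some instance with independent rounds.*

*(c) For $0\le W\le T/2$, every algorithm has expected regret at least $W$ on some deterministic instance with shift $W$.*

*Proof.* Two random sign vectors, scaled to unit length, have inner product above $\frac12$ with probability at most $e^{-d/8}$. So there is a set $U$ of $N=\lfloor e^{k/16}\rfloor\le K$ unit vectors with pairwise inner products at most $\frac12$. Distinct $u,u'\in U$ then satisfy $|u+u'|\le\sqrt3<1.8$.

For (a) and (b), let $F(s)=\max_{u\in U}\langle u,s_T\rangle$. A *random menu* is $\{b_uu:u\in U\}$, with the $b_u$ independent and uniform in $\{0.9,1\}$. Let $\rho=0.95$.

(a) Each episode repeats one fresh random menu. The expected maximum of $N$ independent sums of $n$ fair signs is at least $c\sqrt{n\log N}$ when $\log N\le n$. So always picking the best single $u$ in hindsight earns at least $\tau(\rho n+c\sqrt{nk})$ in expectation.

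For a unit vector $x$, at most one $u\in U$ has $\langle u,x\rangle>0.9$. Hence $\mathbf E\max_u\langle x,b_uu\rangle\le\rho$. For an online algorithm, $S_i=s_{i\tau}/\tau$ is independent of the next episode's menu, and $S_{i+1}-S_i$ lies in the convex hull of that menu. Therefore

$$\mathbf E|S_{i+1}|^2\le\mathbf E|S_i|^2+2\rho\,\mathbf E|S_i|+1 .$$

By induction, $(\mathbf E|S_i|^2)^{1/2}\le\rho i+\sqrt i$. So $\mathbf EF(s)\le\tau(\rho n+\sqrt n)$, and the expected regret is at least $\sqrt{\tau T}\,(c\sqrt k-1)$.

(b) The first $T/2$ rounds have menu $U$. The remaining rounds have independent random menus, except that a hidden uniform $u^*\in U$ has $\Pr[b_{t,u^*}=1]=\frac12+\epsilon$, where $\epsilon=\frac14\sqrt{(\log N)/n}$. The hindsight optimum is at least $T/2+\sum_tb_{t,u^*}$.

Let $\hat u$ maximize $\langle u,s_{T/2}\rangle$ over $U$. Every other $u$ has $\langle u,s_{T/2}\rangle\le\frac12\langle u+\hat u,s_{T/2}\rangle\le0.9\,T/2$, and hence $\langle u,s_T\rangle\le1.9\,T/2$. Since each $b_{t,\hat u}\ge0.9$, it follows that $F(s)\le T/2+\sum_tb_{t,\hat u}$. Given $u^*$, the choice $\hat u$ is independent of the second half. So the expected regret is at least $(\epsilon T/20)\Pr[\hat u\ne u^*]$.

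Each sample has relative entropy at most $4\epsilon^2$ from its unbiased version. The samples therefore carry at most $4n\epsilon^2=\frac14\log N$ nats about $u^*$. For $N\ge16$, Fano's inequality gives $\Pr[\hat u\ne u^*]\ge\frac12$.

(c) Let $d=1$ and $F(s)=|s_T|$. The first half has menu $\{-1,1\}$. In the second half, the trace has menu $\{0\}$ and the campaign has menu $\{2\sigma W/T\}$, for one fixed hidden sign $\sigma$. The shift is $W$ and the optimum is $T/2+W$. Averaged over $\sigma$, an algorithm earns $\mathbf E\max\{|s_{T/2}|,W\}\le T/2$. ∎
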